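# On Scoring Rules and Dominated Recruits in Team Competitions without Redundant Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In the team competition of Jin, Tang and Chen, two teams simultaneously send out an unused player in each of $T$ rounds. A team can sometimes profit from a dominated player, one who loses every match. We ask which scoring rules allow this, and by how much. We assume that both teams start with exactly $T$ players, and that one team may recruit any number of players who are weaker than all its original members. The zero-sum payoff is a nondecreasing function $U$ of the number of matches won.

We first show that the recruits are useless in every such competition if and only if all finite differences of $U$ are nonnegative. Among the rules that treat the teams symmetrically, only counting wins has this property, up to scale.

We then show that the recruits gain at most $C\kappa(U)$, where $\kappa(U)$ is the largest absolute second difference of $U$. The constant $C$ is independent of the rule, the strengths, the number of rounds and the number of recruits. For every symmetric or concave rule, a single dominated recruit gains at least $\kappa(U)/4$ in some competition. For these rules, the worst-case worth of weak recruits is therefore determined up to an absolute constant factor.

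## 1 Introduction

Jin, Tang and Chen [11] study a competition of $T$ rounds between two teams. In every round the teams simultaneously name a player who has not yet played. The two players meet, and a known matrix gives the probability that each wins. The payoff depends on the number of matches won.

They found that a player who always loses can be valuable, because sending him out lets his team wait for information. Whether this happens depends on the scoring rule. Suppose that both teams start with exactly $T$ players. If the payoff is the number of wins, weak recruits are worthless. If the payoff is $\pm1$ according to the majority, one dominated recruit can gain $2/3$. They take this as an argument for counting wins.

These are only two of the possible rules, which leads us to two questions.

1. Which scoring rules make weak recruits worthless?
2. Under any other rule, how much can weak recruits be worth?

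A dominated player can be used to replace a random score by a certain one, so one might guess that the first answer is "the convex rules". This is false: differences of every order matter. One might also expect the second answer to grow with the number of rounds or recruits. In fact it is bounded in terms of the second differences alone.

### 1.1 Our contributions

Our main results concern nondecreasing rules and teams that start with exactly $T$ players. Only Team 1 recruits, and each recruit is weaker than all of its original players.

Theorem 1 answers the first question. Weak recruits never help exactly when the rule is *absolutely monotone*, meaning that all its finite differences are nonnegative. Under any other rule, one dominated recruit already helps in some competition.

Theorem 2 answers the second question for all symmetric rules, which form the class considered in [11]. The largest possible gain is, up to an absolute constant factor,
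$$\max_t|U(t+1)-2U(t)+U(t-1)|.$$
The upper bound holds for every nondecreasing rule and any number of recruits. The lower bound uses one dominated recruit.

As a consequence, the gain under the majority rule is $O(T^{-1/3})$ when the winning probabilities of the original players are bounded away from $0$ and $1$.

### 1.2 Motivations

An organizer may want a rule between counting wins and majority. For example, a league may add a bonus for the overall victory, or cap the margin that counts.

Theorem 2 says how much such a choice rewards throwing matches. For $T\ge3$, a bonus $\beta$ makes weak recruits worth $\Theta(\beta)$ in the worst case, however long the competition is. A rule that rises linearly from $-1$ to $1$ over $\ell$ central scores, and is flat on both sides, makes them worth $\Theta(1/\ell)$. Replacing the linear part by two parabolic arcs lowers this to $\Theta(1/\ell^2)$.

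### 1.3 Related works

The closest result is Theorem 3 of [11], which states that weak recruits are useless under the linear rule. Each of our two theorems contains it. Conjecture 1 of [11] concerns two fixed rules and arbitrary team sizes, and is not our subject.

Tang, Shoham and Lin [17] design truthful rules for team competitions. For teams without spare players, Hamilton and Romano [8] study random line-ups in equilibrium. Konishi, Pan and Simeonov [13] show that one-shot and sequential selection then give the same winning probability. Aziz et al. [1] approximate the best reply to a known line-up.

Against a uniformly random opponent, our problem resembles card guessing with complete feedback [5], except that each guess is available once and passing is allowed. Spiro [15] and Spiro, Surya and Zeng [16] study expected scores in related games with exhaustible actions.

Our proofs use the rook numbers of Kaplansky and Riordan [12] and the theorem of Heilmann and Lieb [9]. For square matrices, a zero-free disc like the one in Lemma 3 follows from Barvinok's work on permanents [2]. Deducing normal approximations from zero-free regions is an established method; see Michelen and Sahasrabudhe [14]. The sorting step in Lemma 4 is the Kelmans transformation, whose effect on matchings is studied in [4]. In decision theory, absolutely monotone utilities describe "mixed risk lovers" [3].

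## 2 The model

Fix $T\ge2$. Team 1 has players $A_1,\dots,A_m$ with $m\ge T$, and Team 2 has players $B_1,\dots,B_T$. Player $A_i$ beats $B_j$ with probability $P_{ij}$, independently of the other matches. All past choices and results are observed.

A *rule* is a nondecreasing function $U:\{0,\dots,T\}\to\mathbb R$. If Team 1 wins $t$ matches, it receives $U(t)$ and Team 2 receives $-U(t)$. The value of this game is $V(P,U)$. A rule is *symmetric* if $U(t)+U(T-t)=0$. The two rules singled out in [11] are
$$U_E(t)=t-T/2,\qquad U_M(t)=\operatorname{sign}(t-T/2).$$
We write $\Delta U(t)=U(t+1)-U(t)$ and
$$\kappa(U)=\max_{0\le t\le T-2}|\Delta^2U(t)|.$$

**Definition 1.** The players $A_1,\dots,A_T$ are *regulars*, and the other players of Team 1 are *recruits*. A recruit $A_i$ is *weak* if $P_{ij}\le P_{i'j}$ for all $i'\le T$ and all $j$. It is *dominated* if its row is zero.

**Definition 2.** Let $P^*$ consist of the first $T$ rows of $P$. The *gain* of the recruits is $V(P,U)-V(P^*,U)$. Let $g(U)$ be the supremum of the gain over all competitions with any number of weak recruits. Let $g_1(U)$ be the supremum over competitions whose only recruit is a dominated one.

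Clearly $0\le g_1(U)\le g(U)$. We use the following result throughout.

**Fact 1** ([11, Lemma 2 and Theorem 1]). *Suppose that each team has as many players as there are rounds. If one team chooses uniformly among its unused players, then the final matching is uniformly random, whatever the other team does. Hence $V(P^*,U)$ is the expected utility under a uniformly random matching.*

### 2.1 A solitaire card game

Let $Q$ be a $0$–$1$ matrix. Its columns arrive in uniformly random order. Before each arrival, a single player either selects an unused row or passes. He scores a point if the selected row has a $1$ in the arriving column, and he sees the column in any case. We treat a pass as the selection of an extra zero row.

Let $W$ be the final score under a given strategy. For upper bounds it suffices to consider deterministic strategies. If $Q$ is square, let $W_0=\sum_aQ_{a,\pi(a)}$, where $\pi$ is a uniformly random permutation.

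**Lemma 1.** *Suppose that $\mathbb E\,U(s+W)\le \mathbb E\,U(s+W_0)+\delta$ for every $s\in\{0,\dots,T\}$, every $T\times T$ matrix $Q$ with at least $s$ zero columns, and every strategy. Then $g(U)\le\delta$.*

*Proof.* Let Team 2 play in uniformly random order. Draw independent uniform variables $\xi_1,\dots,\xi_T\in[0,1]$, and let $A_i$ beat $B_j$ when $\xi_j\le P_{ij}$. Each $B_j$ plays once, so the results have the correct joint distribution.

Condition on $\xi$. Let $S$ be the set of opponents who lose to every regular, and let $s=|S|$. A weak recruit beats nobody outside $S$. For $i\le T$, put $Q_{ij}=1$ if $B_j\notin S$ and $A_i$ beats $B_j$, and put $Q_{ij}=0$ otherwise.

A strategy of Team 1 induces a solitaire strategy, in which sending a recruit is a pass. Team 1 wins at most $s+W$ matches, whereas a uniformly random matching of the regulars wins $s+W_0$. Average over $\xi$ and apply Fact 1. ∎

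### 2.2 Rook numbers

Let $Q$ have $r$ columns and any number of rows. Let $R_k(Q)$ be the number of ways to choose $k$ ones, no two in the same row or column. With $(r)_k=r(r-1)\cdots(r-k+1)$, define
$$F_Q(u)=\sum_{k=0}^r\frac{R_k(Q)}{(r)_k}\,u^k .$$
Zero rows do not affect $F_Q$, and $F_Q=1$ when $r=0$.

If $Q$ is square, a random permutation contains $k$ given ones in distinct rows and columns with probability $1/(r)_k$. This gives the classical identity [12]
$$F_Q(u)=\mathbb E\,(1+u)^{W_0}.\tag{1}$$
If $Q$ has more than $r$ nonzero rows, $F_Q$ need not come from a probability distribution.

Write $Q-a$ and $Q-b$ for the deletion of row $a$ and of column $b$. Write $Q^b$ for the matrix with column $b$ replaced by zeros. Expanding along a row or a column gives
$$F_Q=F_{Q-a}+\frac ur\sum_bQ_{ab}F_{Q-a-b},\qquad F_Q=F_{Q^b}+\frac ur\sum_aQ_{ab}F_{Q-a-b}.\tag{2}$$
Since $\sum_bR_k(Q-b)=(r-k)R_k(Q)$, we also have
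$$\frac1r\sum_bF_{Q-b}=F_Q-\frac{R_r(Q)}{r!}u^r.$$
Applying this to $Q-a$ and using (2), we obtain, for every row $a$,
$$\frac1r\sum_b(1+u)^{Q_{ab}}F_{Q-a-b}=F_Q-\frac{R_r(Q-a)}{r!}\,u^r.\tag{3}$$
The left side describes one round of the solitaire game. The choice of row affects only the coefficient of $u^r$.

## 3 Rules under which recruits are useless

**Definition 3.** A rule is *absolutely monotone* if $\Delta^kU(0)\ge0$ for $k=1,\dots,T$.

Since $\Delta^kU(s)=\sum_j\binom sj\Delta^{k+j}U(0)$, such a rule has $\Delta^kU(s)\ge0$ whenever $k\ge1$ and $s+k\le T$. Examples are $U_E$, $t^2$, $2^t$, and the rule that pays only for winning every match.

**Theorem 1.** *For every rule $U$, the following are equivalent:*

1. *$g(U)=0$;*
2. *$g_1(U)=0$;*
3. *$U$ is absolutely monotone.*

For instance, the convex rule $\max\{t-1,0\}$ rewards a dominated recruit when $T\ge3$, because $\Delta^3U(0)=-1$.

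A symmetric rule satisfies
$$\Delta^2U(T-2-t)=-\Delta^2U(t).\tag{4}$$
If it is absolutely monotone, its second differences must therefore vanish.

**Corollary 1.** *A symmetric rule has $g(U)=0$ if and only if it is a nonnegative multiple of $U_E$.*

The proof of the theorem rests on the fact that passing cannot raise any binomial moment of the score.

**Lemma 2.** *For every square $Q$, every strategy and every $k$, we have $\mathbb E\binom Wk\le\mathbb E\binom{W_0}k$.*

*Proof.* We show that $\mathbb E(1+u)^W$ is coefficientwise at most $F_Q(u)$ for every $Q$, square or not. The lemma then follows from (1).

We use induction on $r$, the case $r=0$ being trivial. If row $a$ is selected first, the induction hypothesis bounds $\mathbb E(1+u)^W$ coefficientwise by the left side of (3). The right side is coefficientwise at most $F_Q$. ∎

*Proof of Theorem 1.* Clearly statement 1 implies statement 2.

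Assume statement 3. In the setting of Lemma 1, both $W$ and $W_0$ are at most $T-s$. For $0\le w\le T-s$, Newton's formula gives
$$U(s+w)=U(s)+\sum_{k=1}^{T-s}\Delta^kU(s)\binom wk.$$
The coefficients in the sum are nonnegative, so Lemmas 2 and 1 give $g(U)=0$.

Finally, suppose that $\Delta^kU(0)<0$ for some $k$, where necessarily $2\le k\le T$. Let $P^*=\varepsilon I$, so that $A_i$ can beat only $B_i$, and does so with probability $\varepsilon$. If $j$ such pairs are matched uniformly at random, the $i$-th binomial moment of the score is $\varepsilon^i/i!$ for $i\le j$. The expected utility is then
$$v_j=\sum_{i=0}^j\frac{\varepsilon^i}{i!}\Delta^iU(0).$$
In particular $V(P^*,U)=v_T$.

Now add one dominated recruit, and let Team 1 send it out first. In each later round it sends the partner $A_i$ of the opponent $B_i$ who played in the preceding round, until $k-1$ rounds remain. It loses all these matches, but it still holds the partners of the $k-1$ remaining opponents. It plays those partners in uniformly random order.

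By Fact 1 this guarantees $v_{k-1}$. For small $\varepsilon$,
$$v_{k-1}-v_T=-\frac{\varepsilon^k}{k!}\Delta^kU(0)+O(\varepsilon^{k+1})>0.$$
Hence statement 2 implies statement 3. ∎

### 3.1 An opponent with a spare player

The assumption on the size of Team 2 cannot be dropped. The next claim extends Example 2 of [11].

**Claim 1.** *Suppose that Team 2 has $T+1$ players and that the rule $U$ is not constant on $\{0,\dots,T-1\}$. Then some team of $T$ regulars strictly gains from one dominated recruit.*

*Proof.* Let $k\le T-1$ be least with $U(k)>U(0)$, and put $\ell=T-k+1$. For $i\le\ell$, let $A_i$ surely beat $B_i$ and lose to everyone else. The other $k-1$ regulars are *stars*, who beat everyone.

Call an unused opponent *safe* if no unused $A_i$ with $i\le\ell$ beats it. Initially $k$ opponents are safe. Without the recruit, Team 2 can always send a safe player: each use of an $A_i$ with $i\le\ell$ creates a new one, and there are only $k-1$ stars. The value is therefore $U(k-1)=U(0)$.

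With the recruit, fix a pure strategy of Team 2. Consider the reply that sends the stars and then the recruit, until Team 2 is about to send some $B_i$ with $i\le\ell$. This happens by round $k+1\le T$. The reply then sends $A_i$, followed by any remaining stars, and wins $k$ matches. Uniformly random play follows this reply with positive probability, so it guarantees more than $U(0)$. ∎

## 4 The worth of weak recruits

We now turn to the second question.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $T\ge2$ and every rule $U$,*
$$\tfrac14\max_t\bigl(-\Delta^2U(t)\bigr)\le g_1(U)\le g(U)\le C\,\kappa(U).$$
*In particular, if $U$ is symmetric or concave, then*
$$\tfrac14\kappa(U)\le g_1(U)\le g(U)\le C\,\kappa(U).$$

The second statement follows from the first, using (4) in the symmetric case. For these rules, the worst-case gain from arbitrarily many weak recruits is thus within a constant factor of the worst-case gain from one dominated recruit.

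The upper bound also applies to individual competitions under the majority rule.

**Corollary 2.** *Let $\alpha$ be the largest probability of a single score when the regulars are matched uniformly at random. Under $U_M$, any number of weak recruits gains $O(\alpha^{2/3})$. If all entries of $P^*$ lie in $[\delta,1-\delta]$ with $\delta>0$, the gain is $O((\delta T)^{-1/3})$.*

*Proof.* Let $\ell=\alpha^{-1/3}$. Let $U$ equal $-1$ up to $T/2-\ell$ and $1$ from $T/2$ on, with two parabolic arcs in between. Then $U\ge U_M$ and $\kappa(U)\le8/\ell^2$. By Theorem 2 and Fact 1,
$$V(P,U_M)\le V(P,U)\le V(P^*,U)+\frac{8C}{\ell^2}\le V(P^*,U_M)+2(\ell+1)\alpha+\frac{8C}{\ell^2}.$$
For the last statement, condition on the matching. The score is then a sum of independent indicators with total variance at least $\delta T/2$. The Berry–Esseen theorem gives $\alpha=O((\delta T)^{-1/2})$. ∎

We prove the lower bound of Theorem 2 here and the upper bound in Section 5.

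**Example 1.** Fix $0\le w\le T-2$. Split Team 2 into two groups of sizes $\lfloor T/2\rfloor$ and $\lceil T/2\rceil$. Player $A_1$ beats exactly the first group, and $A_2$ beats exactly the second. Of the other regulars, $w$ beat everyone and the rest beat nobody.

*Proof of the lower bound.* Under a uniformly random matching, $A_1$ and $A_2$ both win with probability
$$p=\frac{\lfloor T/2\rfloor\lceil T/2\rceil}{T(T-1)}\ge\frac14.$$
They both lose with the same probability. Hence $V(P^*,U)=U(w+1)+p\,\Delta^2U(w)$.

With a dominated recruit, Team 1 can be sure of $w+1$ wins. It first sends $A_3,\dots,A_T$. If the last two opponents belong to the same group, it sends $A_1$ and $A_2$, and exactly one of them wins. Otherwise it sends the recruit, learns who the last opponent is, and beats that opponent. The gain is at least $-p\,\Delta^2U(w)$. ∎

## 5 Limitations of the weak recruits

The upper bound follows from a statement about the solitaire game.

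**Proposition 1.** *Let $U:\mathbb R\to\mathbb R$ be nondecreasing, with a $1$-Lipschitz derivative. For every square $0$–$1$ matrix and every strategy, $\mathbb E\,U(W)\le\mathbb E\,U(W_0)+C$, where $C$ is an absolute constant.*

*Proof of the upper bound, given Proposition 1.* If $\kappa=\kappa(U)$ is zero, apply Theorem 1. Otherwise interpolate the rule linearly, and continue it linearly beyond $0$ and $T$. Let $\tilde U(x)$ be the average of this function over $[x-\frac12,x+\frac12]$.

Then $\tilde U$ is nondecreasing, its derivative is $\kappa$-Lipschitz, and $|\tilde U-U|\le\kappa/8$ on $\{0,\dots,T\}$. Apply Proposition 1 to $x\mapsto\tilde U(s+x)/\kappa$, and then apply Lemma 1. ∎

The idea behind Proposition 1 is as follows. By (3), the polynomial $F_Q$ of the remaining matrix almost defines a martingale, whatever the strategy. After some passes it may no longer represent a probability distribution. We show that its distance from one is controlled by the number of ones that cannot fit into the remaining rounds. With high probability, such an excess of size $H$ leads to a loss of order $H$ in the score, while it distorts the distribution only on the scale $\sqrt H$. The loss therefore outweighs the distortion unless $H$ is bounded.

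Throughout this section, $C$ denotes absolute constants that may change from line to line. We substitute $u=e^\zeta-1$ and work in a complex disc $|\zeta|\le\zeta_0$, where $\zeta_0$ is a sufficiently small absolute constant. In formulas involving $\zeta$, the symbol $O(f)$ denotes an analytic function bounded by $C|f|$ on this disc. All functions of $\zeta$ are real for real $\zeta$, and all logarithms vanish at $\zeta=0$.

### 5.1 Comparison with a transitive team

Let $Q$ have $r\ge1$ columns, with column sums $c_b$. Call $Q$ *admissible* if $c_b\le4r$ for all $b$. Define its *excess* by
$$h(Q)=\frac1r\sum_b(c_b-r)_+ ,$$
and put $h(Q)=0$ if there are no columns.

We need two classical results.

**Fact 2** (Heilmann and Lieb [9]). *If all row and column sums of $Q$ are at most $D$, then*
$$\sum_kR_k(Q)x^k=\prod_{i=1}^r(1+\lambda_ix),\qquad 4D\ge\lambda_1\ge\dots\ge\lambda_r\ge0.$$
*Replacing a row or a column by zeros does not increase any $\lambda_i$.*

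The nonzero $\lambda_i$ are the squares of the positive roots of the matching polynomial. The last assertion follows from the interlacing of these roots under deletion of a vertex.

**Fact 3** (Grace–Walsh–Szegő; see [18]). *Let $\Phi$ be a symmetric polynomial of degree at most one in each variable. If $x_1,\dots,x_r$ lie in a closed disc, then $\Phi(x_1,\dots,x_r)=\Phi(x,\dots,x)$ for some $x$ in that disc.*

**Lemma 3.** *If $Q$ is admissible, then $|F_Q|\ge e^{-r}$. If $Q'$ arises from $Q$ by deleting at most two rows and at most two columns, then $F_{Q'}/F_Q=1+O(\zeta)$.*

*Proof.* Let $\Phi_r(x_1,\dots,x_r)=\sum_ke_k(x_1,\dots,x_r)/(r)_k$, where $e_k$ is the elementary symmetric polynomial. Then $\Phi_r(x,\dots,x)=\sum_{k\le r}x^k/k!$. For $|x|\le r/4$, this differs from $e^x$ by at most
$$\tfrac43(e/4)^{r+1}<e^{-r/4}\le|e^x|.$$
By Fact 3, $\Phi_r$ has no zero with all $|x_i|\le r/4$. Since it is affine in each variable,
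$$|\partial_i\Phi_r/\Phi_r|\le8/r\qquad\text{whenever all }|x_j|\le r/8.\tag{5}$$

Suppose for now only that the column sums are at most $8r$, and take $|u|\le1/256$. By Fact 2, $F_Q=\Phi_r(\lambda_1u,\dots,\lambda_ru)$ with $|\lambda_iu|\le r/8$. Integrating (5) from the origin gives $|\log F_Q|\le r$.

Replace a row or column by zeros. No $\lambda_i$ increases, and their sum $R_1$ falls by at most $8r$. By (5), $\log F_Q$ changes by at most $64|u|$.

Deleting a zero row changes nothing. If column $b$ is zero, then $\lambda_r=0$ and
$$F_{Q-b}=\Phi_{r-1}(\lambda_1u,\dots,\lambda_{r-1}u)=r\,\partial_r\Phi_r(\lambda_1u,\dots,\lambda_ru).$$
So $|F_{Q-b}/F_Q|\le8$. This ratio equals $1$ at $u=0$, and hence it is $1+O(\zeta)$ by the Schwarz lemma.

Thus each single deletion multiplies $F_Q$ by $1+O(\zeta)$. Delete the rows first and the columns afterwards. If a second column is deleted, then $r\ge2$ and the column sums are at most $4r\le8(r-1)$, so the argument applies again. ∎

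**Lemma 4.** *If $Q$ is admissible, there are a number $v\ge0$ and a finitely supported probability measure $\mu$ on $\mathbb R$ such that*
$$F_Q=\Bigl(\int e^{\zeta x}\,d\mu(x)\Bigr)\exp\bigl(v\zeta^2+O(v\zeta^3)+O(h(Q)\zeta^2)\bigr).$$

*Proof.* We first sort the rows into a transitive team. Suppose that rows $a,a'$ have incomparable supports $S,S'$. Replace these supports by $S\cup S'$ and $S\cap S'$, and call the result $Q'$. The column sums are unchanged.

The number of rook placements using at most one of the two rows is unchanged. For placements using both, consider the pair of columns that the two rows occupy. The number of ways to occupy that pair changes only if one column lies in $S\setminus S'$ and the other in $S'\setminus S$. In that case it falls from one to zero. Therefore
$$F_Q-F_{Q'}=\frac{u^2}{r(r-1)}\sum_{b\in S\setminus S'}\ \sum_{b'\in S'\setminus S}F_{Q-a-a'-b-b'}.$$
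Put $\varepsilon=|S\setminus S'|\,|S'\setminus S|/(r(r-1))\in(0,1]$. Lemma 3 gives
$$\log(F_Q/F_{Q'})=\varepsilon\zeta^2+O(\varepsilon\zeta^3).$$
Each such step increases the sum of the squared row sums. So after finitely many steps the supports form a chain. Let $v$ be the sum of the numbers $\varepsilon$.

Order the rows by decreasing support. Column $b$ now has its ones in the first $c_b$ rows. The rows after the $r$-th therefore contain $r\,h(Q)$ ones in total. Delete these rows one at a time. By (2) and Lemma 3, deleting a row with $r\beta$ ones lowers $\log F$ by $\beta\zeta+O(\beta\zeta^2)$. The total is $h(Q)\zeta+O(h(Q)\zeta^2)$.

At most $r$ rows remain. After padding with zero rows, (1) shows that the remaining polynomial is the moment generating function of a probability measure. Let $\mu$ be that measure translated by $h(Q)$. ∎

### 5.2 A martingale for every strategy

Fix a $T\times T$ matrix $Q_0$ and a deterministic strategy. Alongside the game we maintain a matrix $Q_t$ and two counters $w_t$ and $J_t$, which start at zero. The matrix $Q_t$ has $r=T-t$ columns, each of sum less than $2r$.

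Suppose that row $a$ is selected and column $b$ arrives in round $t+1$. We update as follows.

1. Put $w_{t+1}=w_t+(Q_t)_{ab}$.
2. Delete row $a$ and column $b$.
3. One at a time, *retire* every remaining column whose sum is at least $2(r-1)$, by replacing it with zeros. The result is $Q_{t+1}$.

Let $J_t$ be the number of retirements in the first $t$ rounds, and put
$$H_t=1+J_t+h(Q_t).$$
Every matrix that occurs and has a column is admissible, because $2r\le4(r-1)$ for $r\ge2$. Retirement is only bookkeeping and does not affect the play. Each retired column hides at most one point, so $W\le w_T+J_T$.

**Lemma 5.** *There are analytic functions $M_0,\dots,M_T$, determined by the history, such that $M_t(\zeta)$ is a martingale for every $\zeta$ and*
$$M_t(\zeta)=\Bigl(\int e^{\zeta x}\,d\mu_t(x)\Bigr)\exp\bigl(v_t\zeta^2+O(v_t\zeta^3)+O(H_t\zeta^2)\bigr).\tag{6}$$
*Here $\mu_t$ is a finitely supported probability measure, $v_t\ge0$, and $v_0=v_T=0$. The measure $\mu_0$ is the law of $W_0$, and $\mu_T$ is a point mass at a number $Z\ge W+H_T-1$.*

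*Proof.* We record correction factors of two kinds.

When column $b$ of a matrix $Q$ with $r'$ columns is retired, record $F_Q/F_{Q^b}$. By (2) and Lemma 3, its logarithm is $(c_b/r')\zeta+O(\zeta^2)$, where $2\le c_b/r'\le4$.

When row $a$ is selected from $Q_t$, record
$$\eta=\frac{F_{Q_t}}{F_{Q_t}-R_r(Q_t-a)\,u^r/r!}.$$
We have $R_r(Q_t-a)/r!\le(2r)^r/r!\le(2e)^r$, so Lemma 3 gives $|1/\eta-1|\le(2e^2|u|)^r$. For $r\ge2$ this yields $\log\eta=O(2^{-r}\zeta^2)$. For $r=1$ we have $\log\eta=R_1(Q_t-a)\zeta+O(\zeta^2)$.

Let $\Pi_t$ be the product of all factors recorded in the first $t$ rounds. Then
$$\log\Pi_t=L_t\zeta+O((1+J_t)\zeta^2)\qquad\text{with }L_t\ge2J_t.$$
Define $M_t=e^{\zeta w_t}F_{Q_t}\Pi_t$. The retirement factors cancel the effect of step 3, so
$$M_{t+1}=e^{\zeta w_t}\,\Pi_t\,\eta\,(1+u)^{(Q_t)_{ab}}F_{Q_t-a-b}.$$
The factor $\eta$ does not depend on $b$. By (3), the average of $M_{t+1}$ over $b$ is $M_t$.

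For $0<t<T$, formula (6) follows from Lemma 4 after translating the measure by $w_t+L_t$. For $t=0$ it follows from (1). For $t=T$ we have $F_{Q_T}=1$, and we take
$$Z=w_T+L_T\ge w_T+2J_T\ge W+J_T=W+H_T-1.\qquad∎$$

The next lemma shows that a large excess rarely disappears.

**Lemma 6.** *We have $H_0=1$ and $H_{t+1}\le2H_t$. Given any history of $t$ rounds, the probability that $H_T<H_t/2$ is at most $e^{-H_t/8}$.*

*Proof.* A square matrix has no excess, so $H_0=1$. For $r\ge2$, step 2 leaves an excess of at most $\frac r{r-1}h(Q_t)+1\le2h(Q_t)+1$. For $r=1$ it leaves none. A retirement raises $J$ by one and lowers the excess by at least one. Hence $H_{t+1}\le2H_t$.

Now fix the history, and put $e_b=(c_b-r)_+\le r-1$ for each column $b$ of $Q_t$. Suppose that $b$ is among the last $e_b$ columns to arrive. Until it is retired, its sum falls by at most one per round. When $e_b$ columns remain, it has therefore either been retired or has sum at least $2e_b$, in which case it is retired then.

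Let $N$ be the number of columns $b$ that are among the last $e_b$ to arrive. We have shown that $J_T\ge J_t+N$, and clearly $\mathbb EN=h(Q_t)$.

The indicators in $N$ are increasing functions of distinct coordinates of a uniformly random permutation. They are therefore negatively associated [10], and they satisfy the Chernoff bound $\Pr(N\le\mathbb EN-x)\le\exp(-x^2/(2\mathbb EN))$ [6].

The event $H_T<H_t/2$ requires $N<\mathbb EN-H_t/2$. This is impossible if $\mathbb EN=0$. Otherwise the bound follows from $\mathbb EN\le H_t$. ∎

### 5.3 Smoothing

We will turn $M_t$ into a signed density by adding Gaussian noise. The next lemma shows that the negative part of this density is small. Its proof is the usual Edgeworth expansion [7, Chapter XVI]. We write $\hat\rho(\theta)=\int e^{i\theta x}\rho(x)\,dx$ and $\rho_-=\max\{-\rho,0\}$.

**Lemma 7.** *For every $C_0$ there are a constant $C$ and a smooth even function $\chi$, supported in $(-\zeta_0,\zeta_0)$, with the following property. Let $q$ be analytic on $|\zeta|\le\zeta_0$ and real on the real axis, with $q(0)=1$ and $|q|\le C_0$. For $\omega\ge1$, define $\rho$ by*
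$$\hat\rho(\theta)=\exp\bigl(-\omega\theta^2q(i\theta)\bigr)\chi(\theta).$$
*Then $\rho$ is a real Schwartz function, and*
$$\int\rho=1,\qquad\int x\rho=0,\qquad\int|x|^j|\rho|\le C\omega^{j/2}\ \ (0\le j\le8),\qquad\int\rho_-\le C\omega^{-2}.$$

*Proof.* By the Schwarz lemma there is $\theta_0\le\zeta_0/2$ such that every such $q$ satisfies $|q-1|\le1/2$ on $|\zeta|\le\theta_0$. Choose a real $\chi$ supported in $[-\theta_0,\theta_0]$ and equal to $1$ near $0$. Then $\hat\rho$ is smooth and compactly supported, and $\hat\rho(-\theta)=\overline{\hat\rho(\theta)}$. Also $\hat\rho(0)=1$ and $\hat\rho'(0)=0$. This proves everything except the two estimates.

Put $\varepsilon=\omega^{-1/2}$. The rescaled function $\rho_1(x)=\sqrt\omega\,\rho(\sqrt\omega\,x)$ has transform
$$f(\varepsilon,y)=\exp\bigl(-y^2q(i\varepsilon y)\bigr)\chi(\varepsilon y).$$
By Cauchy's estimates, each partial derivative of $f$ on $[0,1]\times\mathbb R$ is bounded by a fixed polynomial in $|y|$ times $e^{-y^2/2}$. So $\rho_1$ lies in a fixed bounded subset of the Schwartz space. This gives the moment estimate.

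Expand $f$ in $\varepsilon$ through order three and invert the transform. We obtain
$$\rho_1(x)=\varphi(x)\Bigl(1+\sum_{j=1}^3\varepsilon^jp_j(x)\Bigr)+\varepsilon^4\psi(x).$$
Here $\varphi$ is the centered normal density of variance $2$, each $p_j$ is a real polynomial of degree at most $3j$ with bounded coefficients, and $\int|\psi|\le C$.

For a small constant $c>0$, the bracket is positive wherever $\varepsilon(1+|x|)^3\le c$. Elsewhere we have $1\le(\varepsilon(1+|x|)^3/c)^4$, so the absolute value of the first term has integral at most $C\varepsilon^4$ there. Hence $\int\rho_-\le C\varepsilon^4$. ∎

Let $K$ be a large absolute constant. For integers $k\ge0$, define $\nu_t^k$ by
$$\widehat{\nu_t^k}(\theta)=M_t(i\theta)\,e^{-K2^k\theta^2}\chi(\theta).$$
For fixed $k$, this is a martingale in $t$. Also, $\nu_t^{k+1}$ is the convolution of $\nu_t^k$ with the law of a centered Gaussian variable $N_k$ of variance $2K2^k$.

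We choose $K$ and $\chi$ as follows. Suppose that $H_t\le2^{k+1}$. If $K$ is large enough, the exponent in (6) plus $K2^k\zeta^2$ can be written as $\omega\zeta^2q(\zeta)$, where
$$v_t+2^k\le\omega\le v_t+2K2^k,\qquad q(0)=1,\qquad|q|\le C_0,$$
and $C_0$ is absolute. Take $\chi$ from Lemma 7 for this $C_0$. Then $\nu_t^k=\mu_t*\rho$ with $\rho$ as in that lemma. Consequently
$$\int\nu_t^k=1\quad\text{and}\quad\int(\nu_t^k)_-\le C4^{-k}\qquad\text{whenever }H_t\le2^{k+1}.\tag{7}$$

To compensate for the noise, we lower the utility slightly. For $U$ as in Proposition 1, put
$$d_k=2^{2k/3},\qquad U_k(x)=\max\{U(x-2d_k),\ U(x)-5d_k^2\}.$$
Then $U-5d_k^2\le U_k\le U$.

**Lemma 8.** *The function $f_k(x)=\mathbb E\,U_{k+1}(x+N_k)-U_k(x)$ satisfies $-Cd_k^2\le f_k\le C2^{-k}$.*

*Proof.* Write $d=d_k$, and recall that $|U(x+y)-U(x)-U'(x)y|\le y^2/2$. This gives $f_k\ge-K2^k-5d_{k+1}^2\ge-Cd^2$.

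For the upper bound, note that $2d_{k+1}\ge3d$ and $5d_{k+1}^2\ge12d^2$. First let $|y|\le d$. There are two cases.

*Case 1: $U'(x)\le6d$.* We have $U(x+y-2d_{k+1})\le U(x-2d)$ and
$$U(x+y)-5d_{k+1}^2\le U(x)+6.5d^2-12d^2\le U(x)-5d^2.$$
Hence $U_{k+1}(x+y)\le U_k(x)$.

*Case 2: $U'(x)>6d$.* Then $U'\ge3d$ on $[x+y-2d,\,x+y]$. Hence
$$U_{k+1}(x+y)\le U(x+y)-6d^2\le U_k(x)+U'(x)y.$$

For $|y|>d$, in either case,
$$U_{k+1}(x+y)\le U(x+y)\le U_k(x)+U'(x)y+6y^2.$$
Now put $y=N_k$ and take expectations. The linear terms vanish by symmetry, so
$$f_k(x)\le6\,\mathbb E\bigl[N_k^2\,\mathbf 1_{|N_k|>d}\bigr].$$
The ratio of $d$ to the standard deviation of $N_k$ is $2^{k/6}/\sqrt{2K}$. The Gaussian tail bound therefore gives $f_k\le C2^{-k}$. ∎

### 5.4 Proof of Proposition 1

Define the *level* $\ell_t$ as the least integer $k\ge0$ with $\max_{s\le t}H_s\le2^k$. By Lemma 6, $\ell_0=0$ and the level rises by at most one per round. Put
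$$S_t=\int U_{\ell_t}(x)\,\nu_t^{\ell_t}(x)\,dx.$$
The integral converges because $U$ grows at most quadratically. The proposition follows from three claims.

- **C1.** $S_0\le\mathbb E\,U(W_0)+C$.
- **C2.** $\mathbb ES_T\le S_0+C$.
- **C3.** $\mathbb E\,U(W)\le\mathbb ES_T+C$.

We first record one estimate. We have $|U_k(z+x)-U(z)-U'(z)x|\le5d_k^2+x^2/2$. So if $\rho$ is as in Lemma 7 with $\omega\le2K2^k$, then for every $z$,
$$\Bigl|\int U_k(z+x)\rho(x)\,dx-U(z)\Bigr|\le C_1d_k^2,\tag{8}$$
where $C_1$ is absolute.

*Proof of C1.* The measure $\mu_0$ is the law of $W_0$, and $v_0=0$. Apply (8) with $k=0$ and average over $z=W_0$. ∎

*Proof of C2.* Suppose that $\ell_t=k$. Then
$$S_{t+1}-S_t=\int U_k\,(\nu_{t+1}^k-\nu_t^k)+\mathbf 1_{\{\ell_{t+1}=k+1\}}\int f_k\,\nu_{t+1}^k.$$
The first term has conditional mean zero. Since $H_{t+1}\le2^{k+1}$, estimate (7) and Lemma 8 give
$$\int f_k\,\nu_{t+1}^k\le C2^{-k}+Cd_k^2\,4^{-k}\le C2^{-2k/3}.$$
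Each level is left at most once, and these bounds are summable in $k$. ∎

*Proof of C3.* Let $k=\ell_T$ and $d=d_k$. Since $v_T=0$ and $\mu_T$ is the point mass at $Z$,
$$S_T=\int U_k(Z+x)\rho(x)\,dx,$$
where $\rho$ is as in Lemma 7 with $2^k\le\omega\le2K2^k$. By (8) and $Z\ge W$, we always have
$$S_T\ge U(Z)-C_1d^2\ge U(W)-C_1d^2.\tag{9}$$

Call the outcome *good* if $Z-W\ge3d$. We show that a good outcome satisfies $S_T\ge U(W)-C$.

If $U(Z)-U(W)\ge C_1d^2$, this follows from the first inequality of (9). Otherwise
$$U'(Z)\,d-d^2/2\le U(Z)-U(Z-d)\le C_1d^2,$$
so $0\le U'(Z)\le Cd$. The function $\phi(x)=U_k(Z+x)-U(W)$ then satisfies $|\phi(x)|\le C(d^2+x^2)$. For $|x|\le d$ it is nonnegative, because $U_k(Z+x)\ge U(Z-3d)\ge U(W)$. By Lemma 7,
$$S_T-U(W)=\int\phi\rho\ \ge\ -Cd^2\int\rho_--Cd^{-6}\int x^8|\rho|\ \ge\ -Cd^24^{-k}-Cd^{-6}2^{4k}.$$
The right side is at least $-C$, since $d^6=2^{4k}$.

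It remains to bound the contribution of the other outcomes. Choose an absolute $k_0\ge1$ such that $3d_k+1\le2^{k-2}$ for all $k\ge k_0$. At levels below $k_0$, the loss in (9) is bounded by a constant.

Suppose that the outcome is not good and has level $k\ge k_0$. Then $H_T\le Z-W+1<2^{k-2}$, although $H_t>2^{k-1}$ at some earlier time. Applying Lemma 6 at the first such time shows that this has probability at most $\exp(-2^{k-4})$. By (9),
$$\mathbb ES_T\ge\mathbb E\,U(W)-C-C_1\sum_{k\ge k_0}d_k^2\exp(-2^{k-4})\ge\mathbb E\,U(W)-C.\qquad∎$$

This completes the proofs of Proposition 1 and Theorem 2.

## 6 Conclusions

We have studied how the scoring rule determines the worth of weak recruits when both teams start without redundant players. The recruits are always worthless exactly under the absolutely monotone rules. Under every symmetric or concave rule, their worst-case worth is of the order of the largest absolute second difference.

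We have not computed the constant in Theorem 2, and we do not claim that the exponent in Corollary 2 is optimal. For rules that are neither symmetric nor concave, Theorem 1 shows that higher differences also matter. The order of $g(U)$ for such rules remains open in general.
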